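# Leaf Relevance in Game Tree Search: a short proof of the ESS Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective game tree search must decide which leaf to expand. For a finite negamax tree with independent, finitely valued leaves, Baum and Smith showed that the efficiently computable "expected step size" $V_L$ of a leaf $L$ is within a factor of two of its relevance $\delta^L$. We give a shorter proof, which consists of comparing the leaf's values in pairs. It yields the stronger bound $V_L\le\delta^L\le(2-\alpha)V_L$, where $\alpha$ is the probability of the leaf's smallest value plus that of its largest. This one inequality contains all three assertions of their theorem, and $2-\alpha$ cannot be replaced by a smaller function of $\alpha\in(0,1)$. We also show that the extension to arbitrary sets of leaves announced in their 1995 report is false.

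## 1 Introduction

The Bayesian search procedure of Baum and Smith [1] attaches a probability distribution to each leaf of a game tree and repeatedly expands the leaves that seem to matter most. Ideally a leaf $L$ would be judged by $\delta^L$, which measures what we would learn from $L$ if all the other leaves were already known. The procedure instead uses $V_L$, which measures what we would learn from $L$ if none of them were known. Their Approximation Theorem justifies the substitution. If $L$ has $n$ possible values, with probabilities $p_1,\dots,p_n$ in order of increasing value, it asserts:

- **(a)** $V_L\le\delta^L\le 2V_L$;
- **(b)** $\delta^L=V_L$ if $n=2$;
- **(c)** $\delta^L\le V_L/\alpha$, where $\alpha=p_1+p_n$.

Why should the two measures be close? They differ only in whether we take an absolute value before or after averaging over the other leaves, so the question is how much cancellation that average can cause. The deviation of an outcome from its *mean* can change sign as the other leaves vary. But the difference between the outcomes for *two fixed values* of $L$ cannot, because negamax is monotone. We therefore work with such differences, which can be averaged with no cancellation at all.

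### 1.1 Relationship to previous work

Baum and Smith's proof ([1], Appendix B) is the only earlier one known to us. It sorts the configurations of the other leaves by where a sign change occurs and collects the resulting sums in a matrix. It then proves a lemma about such matrices by cutting them into six regions. Assertions (b) and (c) are argued separately, and the argument for (c) has a faulty step (see Appendix A.2). We keep their one-line lower bound and their observation of monotonicity, which we reprove. The sorting, the matrix, the lemma and the separate arguments all disappear. Our citations and corrections refer to the 1995 report [1]; we have not been able to consult the later journal version [2].

The tools we use instead are old. Comparing two independent draws to exploit monotonicity is the standard way to prove Chebyshev's integral inequality (see [7]). The double sum in §3 is Gini's mean difference. It is well known to be additive over similarly ordered ("comonotonic") random variables (see [6]), and to lie between one and two times the mean absolute deviation. For bounds on it see Gastwirth [5] and the survey of Cerone and Dragomir [4]. We claim no priority for our inequality (4) as a fact about Gini's mean difference. Our contribution is the application of these ideas to leaf relevance.

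The counterexample in §4 is a biased variant of the "tribes" function of Ben-Or and Linial [3].

### 1.2 Outline

§2 defines the two measures. §3 states and proves the theorem, using no outside result. §4 treats sets of leaves, and §5 concludes. Appendix A shows that our constant is best possible and exhibits the faulty step just mentioned.

## 2 The two measures of relevance

We have a finite tree whose leaves take independent random values, each from a finite set of reals. The value of an interior node is the maximum of the negated values of its children. Let $m_1,\dots,m_b$ be the values of the root's children, numbered so that $m_1$ has the least mean. Thus move 1 is the current favorite, and the loss from playing it is

$$Q=m_1-\min_l m_l=\max_l\,(m_1-m_l). \tag{1}$$

Fix a leaf $L$ taking the values $x_1<\dots<x_n$ with positive probabilities $p_1,\dots,p_n$. Let $C$ be the configuration of all the other leaves, and let $\mathbf E_C$ denote averaging over it. Write $Q_i=Q_i(C)$ for the value of $Q$ when $L$ has value $x_i$, and put

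$$D_i=Q_i-\sum_j p_jQ_j,\qquad d_i=\mathbf E_C D_i .$$

**Definition.** The *relevance* and the *expected step size* (ESS) of $L$ are, respectively,

$$\delta^L=\sum_i p_i\,\mathbf E_C|D_i|,\qquad V_L=\sum_i p_i\,|d_i|. \tag{2}$$

These are the quantities in equations 25 and 17 of [1].

## 3 The Approximation Theorem

**Theorem.** In the model of §2, every leaf $L$ satisfies

$$V_L\le\delta^L\le(2-p_1-p_n)\,V_L .$$

This gives (a) because $2-\alpha\le2$. It gives (b) because $\alpha=1$ when $n=2$. It gives (c) because $\alpha(2-\alpha)=1-(1-\alpha)^2\le1$.

**Proof.** The lower bound follows from $|d_i|\le\mathbf E_C|D_i|$. The upper bound takes three steps.

*Step 1: Monotonicity.* Fix $C$, and let child $l$ of the root be the one on the path to $L$. Going up from $L$ to that child, each interior node applies a nonincreasing map $t\mapsto\max(-t,c)$, where $c=-\infty$ if the node has only one child. So $m_l$ is monotone in the value of $L$, in a direction determined by the length of the path. The root's other children are unaffected by $L$. By (1), $Q$ is nondecreasing in $m_1$ and nonincreasing in each of $m_2,\dots,m_b$. Hence $Q_i$ is monotone in $i$, in a direction that does not depend on $C$. Reversing the numbering if necessary, which preserves $p_1+p_n$, we may assume that $Q_1\le\dots\le Q_n$ for every $C$.

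*Step 2: Pairs.* We have $D_i=\sum_jp_j(Q_i-Q_j)$ and $\mathbf E_C(Q_i-Q_j)=d_i-d_j$. The triangle inequality and Step 1 therefore give

$$\delta^L\le\sum_{i,j}p_ip_j\,\mathbf E_C|Q_i-Q_j|=2\sum_{j<i}p_ip_j\,(d_i-d_j). \tag{3}$$

*Step 3: Summing.* Write $d^\pm=\max(\pm d,0)$. Since $\sum_ip_id_i=0$, both $\sum_ip_id_i^+$ and $\sum_ip_id_i^-$ equal $V_L/2$. Also $d_i-d_j\le d_i^++d_j^-$, and a pair with $j<i$ has $j\ne n$ and $i\ne1$. So

$$2\sum_{j<i}p_ip_j(d_i-d_j)\le2(1-p_n)\sum_ip_id_i^++2(1-p_1)\sum_jp_jd_j^-=(2-p_1-p_n)V_L. \tag{4}$$

QED.

The proof is unchanged if the tree also has max, min or dice-roll (weighted average) nodes below the root, since each of these is nondecreasing in every child.

The improvement is visible already for small $n$. For a three-valued leaf whose middle value has probability at most $1/3$, assertion (c) gives the factor $3/2$, while the theorem gives $4/3$.

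## 4 What about sets of leaves?

For a set $S$ of leaves with complement $\overline S$, equations 18 and 19 of [1] define

$$V_S=\mathbf E\,\bigl|\mathbf E(Q\mid S)-\mathbf EQ\bigr|,\qquad \delta^S=\mathbf E\,\bigl|Q-\mathbf E(Q\mid\overline S)\bigr|.$$

Here $\mathbf E$ averages over all leaves, and we condition on the values of the leaves in the indicated set. A remark after the proof in [1] announces that $V_S\le\delta^S\le2V_S$ for every $S$, on the grounds that the joint values of $S$ can be numbered so as to restore monotonicity.

If some numbering makes $Q_1\le\dots\le Q_n$ for every configuration of $\overline S$, then the rest of our proof applies word for word. This happens, for instance, when $S$ consists of all the leaves beneath one non-root node: order the joint values by the value of that node, reversing if necessary. The lower bound needs no numbering and always holds. But in general no constant will serve in the upper bound.

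**Theorem.** For each $k\ge2$ there is a depth 3 negamax tree with independent leaves, each having at most two values, and a set $S$ of $k$ leaves such that $\delta^S>(\sqrt k/e)\,V_S$. In particular $\delta^S>2V_S$ when $k\ge30$.

**Proof.** The root has two children. Child 2 is a leaf with the sure value $1/2$. Child 1 has $k$ children, and the $r$th of these has two leaves $X_r,Y_r\in\{0,1\}$, with $\mathrm{Prob}(X_r=1)=1/2$ and $\mathrm{Prob}(Y_r=1)=1/k$. Then

$$m_1=\max_r\min(X_r,Y_r),\qquad \mathbf Em_1=1-\Bigl(1-\frac1{2k}\Bigr)^k<\frac12 .$$

So move 1 is the favorite and $Q=m_1/2$. Take $S=\{X_1,\dots,X_k\}$.

With probability $(1-1/k)^{k-1}>1/e$, exactly one $Y_r$ equals 1. In that case $Q=X_r/2$, which is at distance $1/4$ from $\mathbf E(Q\mid\overline S)=1/4$. Hence $\delta^S>1/(4e)$.

On the other hand, $\mathbf E(Q\mid S)=f(B)$, where $B=\sum_rX_r$ and $f(t)=\frac12\bigl(1-(1-1/k)^t\bigr)$. The values of $f$ at consecutive nonnegative integers differ by at most $1/(2k)$. With $B'$ an independent copy of $B$,

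$$V_S^2\le\operatorname{Var}f(B)=\tfrac12\mathbf E\bigl(f(B)-f(B')\bigr)^2\le\frac{\operatorname{Var}B}{4k^2}=\frac1{16k}.$$

Thus $V_S\le1/(4\sqrt k)$, and the claim follows. QED.

This does not affect the search algorithm of [1], which ranks single leaves.

## 5 Conclusion

The Approximation Theorem rests on one property of game trees: of two values of a leaf, the same one always gives at least as large a loss, whatever the other leaves may be. Using this property pair by pair proves the theorem and finds the best constant in terms of $\alpha$. Sets of leaves can lack the property, and $\delta^S/V_S$ can then exceed $\sqrt{|S|}/e$. We leave open whether this ratio can grow faster than a constant times $\sqrt{|S|}$.

## Appendix A: Two examples

### A.1 The constant is best possible

Take any positive $p_1,p_2,p_3$ with sum 1, so that $\alpha=p_1+p_3$ is an arbitrary number in $(0,1)$. Let child 1 of the root be a leaf $Z$, and let child 2 have two leaves $L$ and $W$, distributed as follows.

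- $L$ takes the values $(x_1,x_2,x_3)=(-1/p_1,\,0,\,1/p_3)$ with probabilities $p_1,p_2,p_3$.
- $Z$ is $1/p_1$ with probability $\epsilon$, and otherwise 0.
- $W$ is $1/p_3$ with probability $\epsilon$, and otherwise 0.

Then $\mathbf Em_1=\epsilon/p_1$ and $\mathbf Em_2=1-\epsilon$, so move 1 is the favorite for small $\epsilon>0$. We have $Q=\max\bigl(0,Z+\min(L,W)\bigr)$, so

$$(Q_1,Q_2,Q_3)=(0,\;Z,\;Z+W).$$

It follows that $d_i=\epsilon x_i$ and $V_L=2\epsilon$. The sum $\sum_ip_i|D_i|$ equals $2(1-p_1)$ if only $Z$ is nonzero, $2(1-p_3)$ if only $W$ is, $2$ if both are, and $0$ if neither is. Therefore

$$\frac{\delta^L}{V_L}=(1-\epsilon)(2-\alpha)+\epsilon,$$

which tends to $2-\alpha$ as $\epsilon\to0$.

### A.2 The earlier argument for (c)

In our notation, [1] deduces (c) from the inequality

$$p_1\mathbf E_C|D_1|+p_n\mathbf E_C|D_n|\ge\alpha\,\delta^L .$$

This can fail. Let the root have two leaves as children. The first has the sure value 1. The second, $L$, takes the values $0,4,8$ with probabilities $\frac34,\frac18,\frac18$. Then move 1 is the favorite, $(Q_1,Q_2,Q_3)=(1,0,0)$, and the terms $p_i|D_i|$ are $\frac3{16},\frac3{32},\frac3{32}$. The left side is $\frac{18}{64}$, while the right side is $\frac78\cdot\frac38=\frac{21}{64}$. Assertion (c) itself is true, by §3.
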